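# Strategic Inventories over a Long Horizon: Committed Wholesale Prices Can Capture Almost the Whole Monopoly Profit from Competing Retailers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manufacturer commits to a calendar of linear wholesale prices for $T$ periods and sells through two or more identical Cournot retailers who can store the product. Inverse demand is smooth and concave, sales and stocks are observed, disposal is free, and there is no discounting. We show that, for every positive holding cost below the reservation price, there are a calendar and a subgame-perfect equilibrium in which the manufacturer earns the profit of a vertically integrated monopolist, less an amount bounded independently of $T$. With one retailer, or with a holding cost at or above the reservation price, he earns at most the static double-marginalisation profit. For holding costs of at least half the reservation price, we determine his best equilibrium profit up to an additive constant. The holding cost above which storage is of no use to him tends to the reservation price doubly exponentially fast in $T$. These results concern the pure-strategy equilibria that are best for the manufacturer.

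## 1. Introduction

### 1.1. Background

A linear wholesale price is the simplest supply contract, and it is usually considered a poor one. Retailers add a margin to the manufacturer's margin, so the chain sells too little and the manufacturer keeps only part of its profit (Spengler, 1950). Cournot competition among a few retailers reduces this loss but does not remove it.

Anand et al. (2008) found that storage can mitigate the loss. When prices are set period by period, a retailer holds stock to force down the next wholesale price. When prices are committed in advance, that motive disappears and the chain operates just in time (JIT). Strategic inventory (SI) has therefore been associated with cheap storage and a lack of commitment.

We show that, with competing retailers and a long horizon, neither is needed, and that storage can remove almost all of the loss.

### 1.2. Literature Review

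Commitment eliminates strategic storage both for the single retailer of Anand et al. (2008) and for the price-taking consumers of Dudine et al. (2006). Desai et al. (2010) study forward buying in competitive channels, and Li et al. (2022) study SI in two competing chains. Both use two periods.

Our starting point is Hu et al. (2021), who consider one manufacturer, two Cournot retailers, linear demand and two periods. They conclude that SI requires a dynamic contract and a low holding cost, and that downstream competition shifts profit to the manufacturer. They conjecture that any such chain has a *costliness threshold*: a ratio of holding cost to reservation price beyond which no stock is carried.

A second line of work has no upstream firm. Arvan (1985) shows that inventories produce asymmetric equilibria among identical firms. Saloner (1987) finds a continuum of equilibria when duopolists can produce at two dates at equal cost. Pal (1991) and Mitraille and Moreaux (2013) obtain endogenous Stackelberg leaders. Closest to our mechanism, Matsumura (1999) shows that inventory can support collusion in a finitely repeated Cournot duopoly.

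We also borrow two ideas from repeated games. Benoît and Krishna (1985) and Friedman (1985) use multiple equilibria at the end of a finite game to enforce earlier behaviour. Chou and Geanakoplos (1988) and Conlon (1996) observe that, in smooth games, a very small final incentive can be built up backward into a large one. Salizzoni et al. (2026) supply final incentives through refundable deposits. Our manufacturer has no such instrument: he only posts prices, which are the same for all retailers and independent of their conduct.

To our knowledge, the most that such a manufacturer can earn over a long horizon has not been determined. Our main finding is that, in his preferred equilibria, it is the integrated monopoly profit up to a constant. This holds for smooth concave demand, any number of retailers from two upward, and any holding cost strictly between zero and the reservation price. Repeated-game theorems do not apply directly, because a non-perishable stock can change every later period. We overcome this with two devices: zero prices that make inherited stock irrelevant, and a punishment that makes a deviator's stock worthless at bounded cost to the punisher. We also prove a matching upper bound for high holding costs, which locates the costliness threshold under commitment.

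Section 2 sets up the model. Section 3 gives the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2. The Model

A manufacturer with zero production cost supplies $n$ identical retailers in periods $t=1,\dots,T$. Inverse demand in each period is a twice continuously differentiable concave function $p$ on $[0,\infty)$, with $p'<0$ and reservation price $p(0)=a>0$. As in the linear case $p(Q)=a-bQ$, it is not truncated at zero. Let $\beta=|p'(0)|$, and define $\bar Q$ by $p(\bar Q)=0$.

Retailer $j$ enters period $t$ with stock $I_{tj}$. The retailers simultaneously choose sales $x_{tj}\ge0$ and closing stocks $I_{t+1,j}\ge0$, where $I_{1j}=I_{T+1,j}=0$. Each orders any shortfall at the wholesale price $w_t\ge0$ and discards any surplus at no cost. With $Q_t=\sum_jx_{tj}$ and holding cost $h>0$, her profit in the period is

$$p(Q_t)x_{tj}-w_t\,(x_{tj}+I_{t+1,j}-I_{tj})^+-hI_{t+1,j}.$$

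Goods do not perish, past choices are observed, and every firm maximises its undiscounted total profit. Throughout, SPNE means subgame-perfect Nash equilibrium in pure strategies.

We use two benchmarks.

- **Vertical integration.** The profit per period is $\pi^*=\max_QQp(Q)$, attained at quantity $Q^*$ and price $p^*$.
- **JIT.** In the one-period Cournot game with unit cost $w$, let $q(w)$ be each retailer's sales, $P(w)=p(nq(w))$ the price, and $u(w)$ each retailer's profit. The manufacturer's best profit is $\pi^J=\max_w nwq(w)$, attained at some $w^J\in(0,a)$.

His loss from double marginalisation is $\Delta=\pi^*-\pi^J>0$ per period. For linear demand, $\pi^*=a^2/(4b)$ and $\pi^J=\frac n{n+1}\pi^*$.

For $0<h<a$, put

$$\gamma=\frac{\min\{h,\,a-h\}}a,\qquad L=\log_2\log_2\frac1\gamma\ \ge0 .$$

The letters $c$ and $C$ denote positive constants that depend only on $p$ and $n$. They may change from line to line.

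### 2.1 Dynamic Wholesale Contract

Under the dynamic contract, the manufacturer chooses $w_t$ at the start of period $t$. We use this contract only for comparison.

*Lemma 1*

*Let demand be linear, $n\ge2$ and $h>5a/6$. For every $T$ the dynamic game has an SPNE. In every SPNE no stock is carried and the manufacturer earns $T\pi^J$.*

The proof is in Appendix B. We have not optimised the constant $5/6$.

### 2.2 Commitment Wholesale Contract

Under the commitment contract, the manufacturer announces a *calendar* $(w_1,\dots,w_T)$ at the outset. Following the usual convention in contract design, he also proposes the equilibrium to be played. We therefore define $V_T(h)$ as the supremum of his profit over all calendars and all SPNE of the resulting game among the retailers.

A retailer can secure zero by staying idle, so

$$V_T(h)\le T\pi^*. \tag{1}$$

The same bound holds for any contract that leaves the retailers this option.

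Committed prices do not make stock strategically neutral, because stock commits a retailer against her rivals. Take the linear duopoly of Hu et al. (2021) with calendar $(a/2,a/2)$. A retailer who alone stores $a/(4b)$ becomes a Stackelberg leader. She earns $a^2/(32b)-ha/(4b)$ from the second market instead of $a^2/(36b)$. Thus the zero-inventory profile in their Lemma 2 is not an equilibrium when $h<a/72$.

The manufacturer can bring this motive into play at any $h<a$ by raising his price by exactly $h$. The next lemma adapts the argument of Saloner (1987) to $n$ firms and free disposal.

*Lemma 2*

*Let $n\ge2$ and $0<h<a$. From any opening stocks, the two-period calendar $(0,h)$ has SPNE $S^0,S^1,\dots,S^n$ whose payoffs do not depend on those stocks. Retailer $k$ earns at least $c\gamma^2$ less in $S^k$ than in $S^0$.*

The proof is in Appendix C. This gap may be tiny, but a few further periods enlarge it. A departure of size $\eta$ from Cournot sales tempts a retailer by an amount of order $\eta^2$, while it moves profits by an amount of order $\eta$. Let

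$$Z=\pi^*+p^*\bar Q,$$

and write $U_j(E)$ for retailer $j$'s profit in an equilibrium $E$.

*Lemma 3*

*Let $n\ge2$ and $0<h<a$. Let either $v=0$, or $v=w^J$ and $h>P(w^J)$. For some $m\le L+C$, the calendar*

$$(0,\ \underbrace{v,\dots,v}_{m},\ 0,\ h)$$

*has, from any opening stocks, SPNE $E^1,\dots,E^n$ whose payoffs do not depend on those stocks and satisfy*

$$U_j(E^k)\ge U_j(E^j)+Z\qquad(j\ne k). \tag{2}$$

*In each of them the manufacturer earns at least $m\,nvq(v)-C$.*

The proof is in Appendix D. We call this calendar the *closing phase*.

## 3. Results and Findings

### 3.1 Comparison of Dynamic vs. Commitment Contracts

Our main result is that the bound (1) is attained up to a constant.

*Proposition 1*

*Let $n\ge2$ and $0<h<a$. For every $T$,*

$$T\pi^*-\pi^*L-C\ \le\ V_T(h)\ \le\ T\pi^*.$$

*In particular, $V_T(h)/T\to\pi^*$ as $T\to\infty$. The lower bound is achieved by a calendar that charges $p^*$ in all but at most $L+C$ final periods.*

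The proof is in Appendix E. The manufacturer sets his wholesale price equal to the monopoly *retail* price. One retailer then serves the whole market at zero margin. If she sells less, a rival replaces her and she forfeits at least $Z$ in the closing phase.

A retailer who has already forfeited this reward might try to profit from a stockpile. Whenever she holds stock, a rival drives the market price to zero, so she does best to discard it. The rival therefore expects to pay for only one such period, however large the stockpile. This is why $Z$ depends on neither $h$ nor $T$.

On the equilibrium path, stock is carried only once, into the last period. The profit in all the earlier periods comes from the retailers' *option* to store.

Two comparisons follow, for a fixed $h\in(0,a)$ and $n\ge2$. First, no contract that lets retailers stay idle can exceed $V_T(h)$ by more than a constant. This includes the dynamic contract and nonlinear tariffs. Second, with linear demand and $5a/6<h<a$, Lemma 1 shows that it is the dynamic contract that eliminates SI. In that range commitment is worth $\Delta T-O(1)$ to the manufacturer. The roles that Hu et al. (2021) assign to the two contracts are then reversed.

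### 3.2 Comparison of Downstream Monopoly vs. Oligopoly

A second retailer is essential. The following is the argument of Anand et al. (2008) and Dudine et al. (2006) in our setting.

*Proposition 2*

*If $n=1$, then $V_T(h)=T\pi^J$ for every $T$ and every $h>0$.*

*Proof.* The least cost of a unit sold in period $t$ is $e_t=\min_{s\le t}\{w_s+(t-s)h\}$. The retailer therefore sells $q(e_t)$, and she spends $\sum_te_tq(e_t)\le T\pi^J$ on orders and storage together. The manufacturer receives no more than this. The constant calendar $w^J$ attains the bound. ∎

Table 1 gives the outcomes for linear demand. The wholesale price is the same in all three columns. Over a long horizon, the second retailer doubles what the manufacturer can earn per period, and further retailers add nothing.

*Table 1 Outcomes per period under commitment with linear demand*

| | One retailer | Two retailers, JIT | $n\ge2$, Proposition 1, $T\to\infty$ |
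|---|---|---|---|
| Wholesale price | $a/2$ | $a/2$ | $a/2$ |
| Retail price | $3a/4$ | $2a/3$ | $a/2$ |
| Manufacturer profit | $a^2/(8b)$ | $a^2/(6b)$ | $a^2/(4b)$ |
| Total retailer profit | $a^2/(16b)$ | $a^2/(18b)$ | $0$ |
| Consumer surplus | $a^2/(32b)$ | $a^2/(18b)$ | $a^2/(8b)$ |
| Social welfare | $7a^2/(32b)$ | $5a^2/(18b)$ | $3a^2/(8b)$ |
| Retailers' Lerner index | $1/3$ | $1/4$ | $0$ |

### 3.3 Retailers' Market Power

The retailers lose their margin in every nearly optimal arrangement, not only in ours. Define their Lerner index over the horizon as sales revenue less wholesale payments, divided by sales revenue. When nothing is discarded, this is the index used by Hu et al. (2021).

*Proposition 3*

*Suppose the manufacturer earns at least $T\pi^*-A>0$ in an SPNE in which the retailers earn $U_1,\dots,U_n$. Then*

$$\sum_jU_j+h\sum_{t,j}I_{tj}+\beta\sum_t(Q_t-Q^*)^2\le A,$$

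*and the Lerner index is at most $A/(T\pi^*-A)$.*

*Proof.* Sales revenue equals the profits of all firms plus holding costs. Since $(Qp(Q))''\le-2\beta$, revenue in period $t$ is at most $\pi^*-\beta(Q_t-Q^*)^2$. This gives the inequality. The numerator of the index is the sum of the first two terms on its left side, and the denominator is at least $T\pi^*-A$. ∎

For $n\ge2$ and $0<h<a$, Proposition 1 allows $A$ to be independent of $T$. Total retailer profit and total inventory then stay bounded, and the index is $O(1/T)$.

### 3.4 Inventory Holding Cost

Under commitment, we measure the costliness threshold by the point beyond which storage is of no use to the manufacturer:

$$c_0(T)=\inf\{r>0:\ V_T(h)=T\pi^J\text{ for all }h\ge ra\}.$$

*Proposition 4*

*Let $n\ge2$. There is a constant $C$, depending only on $p$ and $n$, for which the following hold.*

*(i) If $h\ge a$, no stock is carried in any SPNE of any calendar, and $V_T(h)=T\pi^J$.*

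*(ii) If $a/2\le h<a$, then for every $T$,*

$$\big|\,T\pi^*-V_T(h)-\Delta\min\{T,L\}\,\big|\le C .$$

*(iii) For every $T\ge C$,*

$$2^{-2^{T+C}}\ \le\ 1-c_0(T)\ \le\ 2^{-2^{T-C}}.$$

The proof is in Appendix F. Part (i) confirms the conjecture of Hu et al. (2021) for the commitment contract, at the extreme value $h/a=1$. Part (iii) shows that no smaller value makes storage irrelevant at all horizons. Part (ii) gives the exact leading term of the loss: the manufacturer suffers about $\min\{T,L\}$ periods' worth of double marginalisation, and no calendar avoids this.

## 4. Conclusion

With one retailer, committed linear prices leave the manufacturer his static profit. With two or more Cournot retailers, smooth concave demand and $0<h<a$, they can give him the integrated monopoly profit up to a bounded loss. The upstream transfer of profit noted by Hu et al. (2021) can thus become complete as the horizon grows.

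The word "can" matters. Our equilibria use history-dependent strategies, observed sales and stocks, and free disposal. We do not claim the same profit in every equilibrium or in Markov equilibria. We also leave open the case $h=0$, whether the term $L$ is needed as $h\to0$, and the long-horizon dynamic contract at low holding costs.

## Appendices

### A. The One-Period Game

Let $\Gamma(w,I)$ be the one-period game with wholesale price $w$, opening stocks $I$ and no carry-over. If her rivals sell $X$ in total, retailer $j$ earns

$$\varphi_j(x,X)=xp(x+X)-w(x-I_j)^+ .$$

The first term has second derivative at most $-2\beta$ in $x$, and the second term is concave. So she has a unique best response $R_j(X)\in[0,\bar Q]$, and

$$\varphi_j(R_j(X),X)-\varphi_j(x,X)\ge\beta\,(x-R_j(X))^2. \tag{3}$$

**Fact 1.** *The game has a unique equilibrium $x(w,I)$. If a profile $x$ satisfies $|x_j-R_j(\sum_{i\ne j}x_i)|\le e$ for all $j$, then $|x_j-x_j(w,I)|\le Ce$ for all $j$. Moreover, $|x_j(w,I)-q(w)|\le C\max_iI_i$.*

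*Proof.* Let $B_w$ be the best response at constant unit cost $w$. Then $R_j=\max\{B_w,\min\{I_j,B_0\}\}$. Where $B_w$ is positive, total sales are below $\bar Q$ and its slope is $-(p'+xp'')/(2p'+xp'')$. This slope lies in $[-\theta,0]$ for some $\theta<1$ depending only on $p$. Hence $R_j$ is nonincreasing and $\theta$-Lipschitz, and Brouwer's theorem gives an equilibrium $\hat x$.

Put $d_j=x_j-\hat x_j$ and $d=\sum_jd_j$. Then $d_j=-\theta_j(d-d_j)+e_j$ for some $\theta_j\in[0,\theta]$ and $|e_j|\le e$. Therefore

$$d_j=\frac{e_j-\theta_jd}{1-\theta_j},\qquad d\Big(1+\sum_j\frac{\theta_j}{1-\theta_j}\Big)=\sum_j\frac{e_j}{1-\theta_j}.$$

This gives $|d_j|\le Ce$, and $e=0$ gives uniqueness. For the last claim, apply the estimate to the profile $x(w,I)$ in the game $\Gamma(w,0)$, using $|R_j-B_w|\le I_j$. ∎

Let $r_w(Q)=(p(Q)-w)^+/|p'(Q)|$, which is nonincreasing in $Q$.

**Fact 2.** *A profile $x$ with total $Q$ is the equilibrium if and only if*

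$$x_j=\max\{r_w(Q),\min\{I_j,r_0(Q)\}\}\quad\text{for all }j.$$

*The equilibrium total satisfies $nq(w)\le Q\le nq(0)$.*

*Proof.* The formula restates the first-order conditions. It gives $nr_w(Q)\le Q\le nr_0(Q)$. The function $Q-nr_w(Q)$ is increasing and vanishes at $nq(w)$, and likewise for $w=0$. ∎

Let $u_j(w,I)\ge0$ be the equilibrium profit. The value of retailer $j$'s stock is $G_j=u_j(w,I)-u_j(w,(0,I_{-j}))$.

**Fact 3.** *With $y=\min\{I_j,x_j(w,I)\}$, we have $G_j\le y\min\{P(w),\,a-\beta y\}$. If $w=0$, then $G_j=0$.*

*Proof.* If $x_j>I_j$, then $x_j=r_w(Q)>0$. By Fact 2, removing her stock leaves all sales unchanged, so $G_j=wI_j\le p(Q)y$. If $x_j\le I_j$, then $G_j\le u_j(w,I)=p(Q)y$. In both cases $Q\ge nq(w)$ and $Q\ge y$, which gives the bound. At $w=0$, payoffs do not involve $I$. ∎

By *myopic play* we mean selling $x(w_t,I_t)$ and carrying nothing.

**Fact 4.** *If $h\ge a$, or if $h>P(w_t)$ for all $t$, then myopic play after every history is the unique SPNE of the calendar.*

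*Proof.* Suppose play is myopic from period $t+1$ on. By Fact 3, any positive closing stock in period $t$ is worth strictly less than its holding cost, whatever the rivals carry. Dropping it does not raise the retailer's order. So nothing is carried, and sales are the equilibrium of $\Gamma(w_t,I_t)$. Backward induction completes the proof. ∎

### B. Proof of Lemma 1

Normalise $a=b=1$. Call a price *optimal for $I$* if it maximises the manufacturer's revenue in $\Gamma(\cdot,I)$. Such a price exists by continuity, and for $I=0$ it is uniquely $1/2$.

Let $I\ne0$ have total $S$, and let retailer $j$ hold the largest stock $s$. Let $w$ be optimal for $I$, and let $w'$ be optimal for $I'=(0,I_{-j})$. We claim that

$$u_j(w,I)-u_j(w',I')\le\tfrac56s. \tag{4}$$

**Case (1): retailer $j$ orders nothing at $w$.** Then $u_j(w,I)\le(1-Q)s$, so it suffices to show $Q\ge1/6$. If $Q<1/6$, Fact 2 shows that nothing is discarded. The manufacturer then earns at most $Q-S<1/6-S$. At price $1/2$, sales are at least $nq(1/2)\ge1/3$, and he earns at least $1/6-S/2$. This contradicts optimality.

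**Case (2): retailer $j$ orders at $w$.** Then all retailers order, each sells $\mu=(1-w)/(n+1)>s$, and $u_j(w,I)=\mu^2+ws$. All stocks are below $q(0)$, so by Fact 2 nothing is discarded at any price, from either $I$ or $I'$.

Take either stock vector, with total $\tilde S$, and a price $\omega$ at which $k\ge1$ retailers order. Let $\bar I$ be their average stock and $D$ their total order. Each of them sells $\bar I+D/k$, which equals the retail margin $1-\tilde S-D-\omega$. Thus $D$ is piecewise linear in $\omega$ with slope $-k/(k+1)$, and it is convex because $k$ falls as $\omega$ rises.

The maximum of $\omega D$ is positive and cannot occur at a convex kink. Hence $D=k\omega/(k+1)$ at an optimal price. It follows that $\omega=(1-\tilde S-\bar I)/2$, and that each ordering retailer sells $\bar I+\omega/(k+1)$.

For $I$, this gives $w\le(1-S)/2$ and $\mu\le s+w/(n+1)$. For $I'$, it gives $w'\ge(1-S)/2\ge w$, so retailer $j$ sells some $\mu'\ge w/(n+1)\ge\mu-s$ and earns $\mu'^2$. The left side of (4) is therefore at most

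$$(2\mu+w)s=\big(1-(n-1)\mu\big)s\le\tfrac56s,$$

because $\mu\ge1/(2n+2)$. This proves (4).

Now suppose the retailers play myopically from period $t+1$ on, as they must in period $T$. The manufacturer then charges an optimal price in each of those periods. If the closing stocks in period $t$ were not all zero, (4) shows that the largest holder would gain by dropping hers. So nothing is carried. The continuation outcome from zero stocks is unique, so sales in period $t$ are myopic too. By induction, every SPNE has the stated outcome.

Conversely, (4) applied to a lone holder shows that myopic play and optimal prices form an SPNE. ∎

### C. Proof of Lemma 2

In the first period goods are free, so opening stocks are irrelevant and the sales decision separates from the storage decision. Let each retailer sell $q(0)$. In the second period, play the equilibrium of $\Gamma(h,s)$, where $s$ is the vector of stocks. Retailer $j$'s profit from the second market, net of storage, is

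$$p(Q)x_j-h\max\{s_j,x_j\}\le(p(Q)-h)x_j. \tag{5}$$

It remains to find equilibrium stocks. For $\tau\ge0$ put

$$Q=nq(h)+\tau,\qquad x=r_h(Q),\qquad y=\frac{Q-x}{n-1}.$$

At $\tau=0$ we have $x=y=q(h)$. The Cournot condition $p(nq)+qp'(nq)=w$ has a left side with bounded derivative on $[0,\bar Q/n]$. Hence $q(h)\ge c(a-h)$ and $q(0)-q(h)\ge ch$. Also, $r_h$ is $C$-Lipschitz on $[0,\bar Q]$. So there is $\tau_1=c\gamma$ such that, for $0\le\tau\le\tau_1$,

$$0<x\le q(h)\le y\le\min\{2x,\,q(0)\}.$$

We claim that it is an equilibrium for one retailer, the *follower*, to store $x$ and for the others to store $y$.

By Fact 2, any second-period total $Q'$ satisfies $r_0(Q')\ge r_0(nq(0))=q(0)\ge y$. A retailer who holds her prescribed stock $s_j$ therefore sells $\max\{r_h(Q'),s_j\}$. Without a deviation, each sells exactly her stock and earns $\sigma xs_j$, where $\sigma=|p'(Q)|$.

Suppose retailer $j$ deviates, after which she sells $x'$ and the total is $Q'=Q+d$. By (5) and concavity, she earns at most $\sigma(x-d)x'$.

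**Case (1): $d\ge0$.** Her rivals still sell their stocks, so $x'=s_j+d$. Since $s_j\ge x$, we have $(x-d)(s_j+d)\le xs_j$.

**Case (2): $d=-e<0$.** Concavity gives $p(Q')-p(Q)\ge|p'(Q')|e$ and $|p'(Q')|\le\sigma$. Hence $r_h(Q')\ge x+e$, and everyone sells at least $x+e$. If the deviator were the follower, the total would exceed $Q$. So she is not, and

$$x'\le Q-e-(n-2)y-(x+e)=y-2e.$$

Since $y\le2x$, we have $(x+e)(y-2e)\le xy$.

This proves the claim. Let $S^0$ be the equilibrium with $\tau=0$. Let $S^k$ be the one with $\tau=\tau_1$ and follower $k$. In $S^k$, retailer $k$ sells at most $q(h)$, at a positive margin that is at least $\beta\tau_1$ below her margin in $S^0$. She therefore loses at least $\beta\tau_1q(h)\ge c\gamma^2$. ∎

### D. Proof of Lemma 3

Write $q=q(v)>0$ and $\mu=P(v)-v>0$. For $0<\eta\le q/2$, let $x^k(\eta)$ be the profile in which retailer $k$ sells $q-2\eta$ and every other retailer sells $q-\eta$. In $\Gamma(v,0)$ it has three properties.

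(a) *No deviation gains more than $C_1\eta^2$, for a constant $C_1$.* Each retailer's marginal profit vanishes at $\eta=0$, so it is $O(\eta)$. Strong concavity gives the bound.

(b) *Put $c_1=\beta q/2$ and $\bar\eta=\min\{q/2,\,c_1/C_1\}$. If $\eta\le\bar\eta$, each retailer earns at least $u(v)+c_1\eta$.* Her rivals sell at least $\eta$ less than at the Cournot equilibrium, so selling $q$ would earn her at least $u(v)+\beta q\eta$. Now use (a).

(c) *For $j\ne k$, retailer $j$ earns at least $\mu\eta$ more at $x^k(\eta)$ than at $x^j(\eta)$.* The two profiles have the same margin, which is at least $\mu$.

Let $z=c\gamma^2$ be the gap in Lemma 2. Define

$$\eta_1=\min\{\bar\eta/2,\ \sqrt{z/C_1}\},\qquad\eta_{i+1}=\sqrt{\bar\eta\,\eta_i}.$$

Then $\eta_i=\bar\eta\,(\eta_1/\bar\eta)^{2^{1-i}}\le\bar\eta$. Since $\bar\eta/\eta_1\le C/\gamma$, we have $\eta_i\ge\bar\eta/2$ for all $i\ge L+C$. Let $m$ be the least integer with $\mu\sum_{i\le m}\eta_i\ge Z$. Then $m\le L+C$ and $\sum_{i\le m}\eta_i\le Z/\mu+\bar\eta$.

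Number the $m$ middle periods backward, so that the last has number 1. Define $E^k$ as follows.

- In the opening period, each retailer sells $q(0)$ and carries nothing.
- In middle period $i$, the retailers play $x^k(\eta_i)$ and carry nothing.
- In the final two periods they play $S^0$.
- After the first deviation in the opening or middle periods, by retailer $j$, they play myopically in the remaining middle periods and then play $S^j$. If several deviate at once, $j$ is the lowest index. Later deviations do not change $j$.

Under myopic play, stock carried into a middle period is worth no more than its holding cost, by Fact 3 and the choice of $v$. Stock carried into the final two periods is worthless, by Lemma 2. So play after a deviation is subgame perfect, and a first deviator gains nothing by storing.

A deviation in the opening period yields no current gain. A deviation in middle period $i$ gains at most $C_1\eta_i^2$ by (a). By (b) and Lemma 2, it loses at least $z+c_1\sum_{l<i}\eta_l$ afterwards. It is unprofitable, because

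$$C_1\eta_1^2\le z,\qquad C_1\eta_i^2=C_1\bar\eta\,\eta_{i-1}\le c_1\eta_{i-1}\quad(i>1).$$

Thus $E^k$ is an SPNE. Its payoffs do not depend on opening stocks, because the first price is zero. Property (c) and the choice of $m$ give (2). The manufacturer earns at least

$$\sum_{i\le m}v\big(nq-(n+1)\eta_i\big)\ge m\,nvq-C.\qquad∎$$

### E. Proof of Proposition 1

Take $v$ and $m$ from Lemma 3, and suppose $T\ge m+3$. Charge $p^*$ for the first $T-m-3$ periods, and follow with the closing phase.

In each of the first $T-m-3$ periods, one retailer $k$ is *marked*. Initially $k=1$. The strategies are as follows.

- Retailer $k+1$ (modulo $n$) sells $Q^*$ if the marked retailer's opening stock is zero, and $\bar Q$ if it is positive.
- All other retailers sell nothing, and nobody carries stock.
- An unmarked retailer who deviates takes over the mark. If several do, the lowest index takes it. Deviations by the marked retailer leave the mark unchanged.
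- In the closing phase the retailers play $E^k$, where $k$ is the retailer then marked.

The horizon is finite, so it suffices to check one-period deviations at an arbitrary history, with arbitrary stocks.

*The marked retailer.* By conforming she earns $U_k(E^k)$. If she has stock, the market price is at most $p(\bar Q)=0$ whatever she sells. If she has none, the price is at most $p^*$, which is what each unit costs her. So no action gives her a positive current profit. Her continuation profit is $U_k(E^k)$ whatever she carries. She cannot gain.

*An unmarked retailer $j$.* By conforming she loses at most $p^*\bar Q$ in the current period. All stocks are then zero, and she earns zero until the closing phase. Her total is therefore at least $U_j(E^k)-p^*\bar Q$. By deviating she earns at most $\pi^*$ now and $U_j(E^j)$ afterwards. By (2) and the definition of $Z$, she cannot gain.

So the strategies form an SPNE. On its path the manufacturer earns $p^*Q^*=\pi^*$ in each period before the closing phase. Hence

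$$V_T(h)\ge(T-m-3)\pi^*+m\,nvq(v)-C. \tag{6}$$

Taking $v=0$ gives the lower bound for $T\ge m+3$. For smaller $T$, use the zero calendar, for which myopic play is an SPNE and the profit is zero. The upper bound is (1). ∎

### F. Proof of Proposition 4

Part (i) follows from Fact 4. From now on let $a/2\le h<a$ and $\varepsilon=a-h=a\gamma$.

**Step 1: the lower bound on $V_T$ in (ii).** If $h\le P(w^J)$, then $L\le C$ and Proposition 1 suffices. Otherwise, Fact 4 with the constant calendar $w^J$ gives $T\pi^*-V_T\le\Delta T$. For $T\ge m+3$, inequality (6) with $v=w^J$ gives $T\pi^*-V_T\le\Delta m+C$. Since $m\le L+C$, in all cases

$$T\pi^*-V_T\le\Delta\min\{T,L\}+C.$$

**Step 2: a recursion valid in every SPNE.** Fix any calendar and any SPNE, and let $F_t=\sum_{i\ge t}u(w_i)$. At a history in period $t$ with stocks $I$, let $U_j$ be retailer $j$'s continuation profit. Let $z_t$ be the supremum of

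$$|U_j-u_j(w_t,I)-F_{t+1}|$$

over all retailers and all period-$t$ histories. Then $z_T=0$. For $t<T$, put

$$\delta_t=\big(2z_{t+1}+\varepsilon^2/(2\beta)\big)^{1/2}.$$

Suppose $\delta_t\le1$. Take any period-$t$ history, with stocks $I$, prescribed sales $x$ and prescribed closing stocks $s$. Write $X=\sum_{i\ne j}x_i$ and

$$A_j=\varphi_j(R_j(X),X)+u_j\big(w_{t+1},(0,s_{-j})\big)+F_{t+2}.$$

Retailer $j$ could sell $R_j(X)$ and carry nothing, so $U_j\ge A_j-z_{t+1}$. On the other hand, (3) and Fact 3 give, for some $y\in[0,s_j]$,

$$U_j\le A_j+z_{t+1}-\beta(x_j-R_j(X))^2-h(s_j-y)+\varepsilon y-\beta y^2 .$$

Since $\varepsilon y\le\beta y^2/2+\varepsilon^2/(2\beta)$, the two inequalities imply $|U_j-A_j|\le\delta_t^2$ and

$$\beta(x_j-R_j(X))^2+h(s_j-y)+\tfrac12\beta y^2\le\delta_t^2 .$$

Using Fact 1 and $h\ge a/2$, we obtain

$$|x_j-x_j(w_t,I)|\le C\delta_t,\qquad s_j\le C\delta_t\qquad\text{for all }j. \tag{7}$$

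The best-response profit $\varphi_j(R_j(X),X)$ is Lipschitz in $X$ on bounded sets, uniformly in the wholesale price and the stock, because $R_j\le\bar Q$. By (7) and Fact 1, the first term of $A_j$ is therefore within $C\delta_t$ of $u_j(w_t,I)$. Likewise, the second is within $C\delta_t$ of $u(w_{t+1})$. Hence $z_t\le C\delta_t$.

Consequently there is a constant $K\ge2$, depending only on $p$ and $n$, such that $\delta_{T-1}\le K\gamma$, and $\delta_{t-1}^2\le K\delta_t$ whenever $\delta_t\le1$. Let

$$\ell=\min\{T-1,\ \lfloor L-\log_2\log_2K\rfloor\}.$$

If $\ell<1$, then $\min\{T,L\}\le C$ and (1) completes the proof of (ii). So assume $\ell\ge1$. Since $\gamma=2^{-2^L}$, induction gives

$$\delta_{T-i}\le K\rho_i\le1,\qquad\rho_i=2^{-2^{L+1-i}},\qquad1\le i\le\ell .$$

As $\rho_{i-1}=\rho_i^2\le\rho_i/2$, we also have $\sum_{i\le\ell}\delta_{T-i}\le2K\rho_\ell$.

**Step 3: the upper bound on $V_T$ in (ii).** Put $t_0=T-\ell$ and $\delta_T=0$. For $t>t_0$, (7) and Fact 1 give $|Q_t-nq(w_t)|\le C(\delta_{t-1}+\delta_t)$. Therefore

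$$Q_tp(Q_t)\le nw_tq(w_t)+nu(w_t)+C(\delta_{t-1}+\delta_t). \tag{8}$$

In each earlier period, sales revenue is at most $\pi^*$.

Any retailer can stay idle before period $t_0$ and follow her equilibrium strategy from then on. So her total profit is at least $F_{t_0+1}-z_{t_0}$. The manufacturer earns at most sales revenue less the retailers' profits, which is at most

$$t_0\pi^*+\sum_{t>t_0}nw_tq(w_t)+C\rho_\ell\ \le\ T\pi^*-\Delta\ell+C.$$

Since $\ell\ge\min\{T,L\}-C$, this proves (ii).

**Step 4: part (iii).** Let $C_2$ be a sufficiently large constant and let $T\ge C_2$. Choose $h\ge a/2$ with $L=T-C_2$. By (ii), $V_T\ge T\pi^J+\Delta C_2-C>T\pi^J$. Hence $1-c_0(T)\le2^{-2^{T-C_2}}$.

Now suppose $L\ge T+C_2$. Then $\ell=T-1$ and $t_0=1$. Opening stocks are zero, so (8) also holds for $t=1$ with $\delta_0=0$, and each retailer earns at least $F_1-z_1$. The manufacturer therefore earns at most

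$$\sum_{t=1}^Tnw_tq(w_t)+C\,2^{-2^{L-T}}. \tag{9}$$

Fix $\bar w\in(w^J,a)$ such that $nwq(w)\le\pi^J/2$ for all $w\ge\bar w$. For large $C_2$, the last term of (9) is below $\pi^J/2$, and $h>P(\bar w)$.

If some price exceeds $\bar w$, then (9) is less than $T\pi^J$. If none does, Fact 4 shows that play is myopic, so the profit is at most $T\pi^J$, with equality for the constant calendar $w^J$. Thus $V_T=T\pi^J$ whenever $L\ge T+C_2$. Together with (i), this gives $1-c_0(T)\ge2^{-2^{T+C_2}}$. ∎

## References

Anand, K., Anupindi, R. and Bassok, Y. (2008). Strategic inventories in vertical contracts. *Management Science*, 54(10).

Arvan, L. (1985). Some examples of dynamic Cournot duopoly with inventory. *RAND Journal of Economics*, 16(4).

Benoît, J.-P. and Krishna, V. (1985). Finitely repeated games. *Econometrica*, 53(4).

Chou, C. and Geanakoplos, J. (1988). The power of commitment. Cowles Foundation Discussion Paper.

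Conlon, J. R. (1996). Cooperation for pennies: a note on ε-equilibria. *Journal of Economic Theory*, 70(2).

Desai, P. S., Koenigsberg, O. and Purohit, D. (2010). Forward buying by retailers. *Journal of Marketing Research*, 47(1).

Dudine, P., Hendel, I. and Lizzeri, A. (2006). Storable good monopoly: the role of commitment. *American Economic Review*, 96(5).

Friedman, J. W. (1985). Cooperative equilibria in finite horizon noncooperative supergames. *Journal of Economic Theory*, 35(2).

Hu, X., Jang, J., Hamoud, N. and Bajgiran, A. (2021). Strategic inventories in a supply chain with downstream Cournot duopoly. arXiv:2109.06995.

Li, X., Li, Y. and Chen, Y.-J. (2022). Strategic inventories under supply chain competition. *Manufacturing & Service Operations Management*, 24(1).

Matsumura, T. (1999). Cournot duopoly with multi-period competition: inventory as a coordination device. *Australian Economic Papers*, 38(3).

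Mitraille, S. and Moreaux, M. (2013). Inventories and endogenous Stackelberg leadership in two-period Cournot oligopoly. *Journal of Economics & Management Strategy*, 22(4).

Pal, D. (1991). Cournot duopoly with two production periods and cost differentials. *Journal of Economic Theory*, 55(2).

Salizzoni, G., Mergoni Cecchelli, D., Plumb, E., Kamgarpour, M. and Ashkenazi-Golan, G. (2026). Refundable deposits: how to restore cooperation in finitely repeated games. arXiv:2608.27536.

Saloner, G. (1987). Cournot duopoly with two production periods. *Journal of Economic Theory*, 42(1).

Spengler, J. J. (1950). Vertical integration and antitrust policy. *Journal of Political Economy*, 58(4).
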